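# Weak Hamiltonian Controllability of Open Quantum Systems: Overdamped Splittings and Size-Independent Thresholds in Spin Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open quantum system is *weakly Hamiltonian controllable* (WH-controllable) if coherent control can realise every unitary gate with no error other than global depolarisation. Dirr, Helmke, Kurniawan and Schulte-Herbrüggen asked for necessary and sufficient conditions, and expected the ratio of Hamiltonian drift to relaxation to be decisive. We treat both questions for finite-dimensional unital Kossakowski-Lindblad equations with unbounded Hamiltonian controls.

(i) We give a necessary and sufficient criterion. Beyond a Lie-algebra rank condition, the only possible obstruction is an *overdamped splitting*: two complementary control-invariant subspaces such that complete transfer from the first to the second is impossible. One exceptional two-qubit family has to be tested in a six-dimensional representation.

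(ii) If the closed system is controllable and its drift can be refocused without changing the noise, there is a single critical noise strength, possibly infinite. Without refocusing, a three-level system can lose WH-controllability and regain it as the noise grows.

(iii) Connected Ising networks of identically relaxing spins under local control are WH-controllable at arbitrarily weak coupling if and only if $T_2\le T_1/2$. Otherwise we locate the critical coupling within a factor $2.6$, uniformly in size and geometry, and exactly for two spins.

## I. Introduction

For closed finite-dimensional quantum systems, controllability is decided by a Lie-algebra rank condition [2]. Under Markovian relaxation, coherent control cannot undo the contraction of state space, so controllability in this sense is lost [3].

Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [1] therefore proposed to ask whether every unitary $U$ can be reached up to a uniform contraction, that is, in the form
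$$\rho\mapsto \lambda\,U\rho U^\dagger+(1-\lambda)\,\mathbb 1/N,\qquad \lambda>0 .$$
All traceless observables then take their ideal expectation values up to one known factor. They called this property WH-controllability. They established it when the controls alone generate $\mathfrak{su}(N)$, and when the closed system is controllable and the relaxation is already uniform. They left its characterisation as an open problem, and expected that, for unital systems controllable without noise, the ratio of Hamiltonian to relaxative drift determines the answer.

Later work treated accessibility [4] and Lie wedges [5]; see [6] for a review. (The "condition (WH)" of [5] concerns the Hamiltonian part only.) We know of no solution to the problem of [1]. On the physical side, random circuits turn local noise approximately into white noise when the error rate is small compared with the inverse system size [7]. On the mathematical side, controllability on $SL(n,\mathbb R)$ is equivalent to the absence of invariant cones in all exterior powers [8, 9]. That criterion gives no indication of where to look for a cone.

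Our main tool supplies this information. We show that a system semigroup containing a compact connected group has an interior point commuting with that group. It follows that any invariant cone is tied to a splitting which is invariant under the controls. This leads to

* a necessary and sufficient criterion for WH-controllability (Theorem III.1);
* a proof of the ratio conjecture, read as the existence of a threshold, for refocusable drifts, and a counterexample in general (Theorems III.2 and III.3);
* two-sided bounds on the threshold, independent of the number of spins, for Ising networks with $T_1$ and $T_2$ relaxation and for two-body networks with depolarising noise (Theorem III.4 and Corollary III.1).

## Starting Point

Throughout we consider
$$\dot\rho=-\mathrm i\Big[H_d+\sum_j u_j(t)H_j,\ \rho\Big]-\Gamma(\rho),\qquad u_j(t)\in\mathbb R, \tag{1}$$
where $\Gamma$ is of Kossakowski-Lindblad form and $\Gamma(\mathbb 1)=0$. The equation acts on the space $V:=\mathfrak{her}_0(N)$ of traceless Hermitian matrices, with the inner product $\operatorname{tr}(xy)/N$.

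Let $\mathbf P_\Sigma\subset GL(V)$ be the semigroup of propagators for piecewise constant controls. Put $\mathbf U:=\operatorname{Ad}_{SU(N)}$ and $\mathfrak u:=\operatorname{ad}_{\mathfrak{su}(N)}$. The system is *WH-controllable* if
$$\mathbf U\subset\overline{\mathbb R^+\mathbf P_\Sigma},$$
with closures taken in $GL(V)$. Ref. [1] also uses the formally stronger condition $\mathbf U\subset[1,\infty)\cdot\overline{\mathbf P}_\Sigma$. The two will turn out to be equivalent.

Let $\mathbf K\subset\mathbf U$ be the closure of the group generated by the controls alone, and let $\mathfrak k$ be its Lie algebra. Set
$$\mathcal H:=-\mathrm i\operatorname{ad}_{H_d},\qquad A:=\mathcal H-\Gamma,\qquad \bar r:=\frac{\operatorname{tr}\Gamma}{\dim V},\qquad A_0:=A+\bar r\,\mathbb 1 .$$
A *pulse sequence* of duration $t=\sum_i t_i$ is a product
$$T=\kappa_p\,\mathrm e^{t_pA}\cdots\kappa_1\,\mathrm e^{t_1A}\kappa_0,\qquad \kappa_i\in\mathbf K,\quad t_i\ge0 .$$
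Because the controls are unbounded, the pulse sequences have the same closure as $\mathbf P_\Sigma$. The normalised sequences $\mathrm e^{\bar rt}T$ form a semigroup $\mathbf S\subset SL(V)$, and WH-controllability means $\mathbf U\subset\overline{\mathbf S}$.

## II. Fundamentals of Semigroups Containing a Compact Group

In this section $M$ is any real vector space of finite dimension at least two, $\mathbf K\subset SL(M)$ is compact and connected, and $A_0\in\mathfrak{sl}(M)$. Let $\mathbf S$ be the semigroup generated by $\mathbf K$ and the $\mathrm e^{tA_0}$, $t\ge0$. Let $\mathfrak s$ be the Lie algebra generated by $\mathfrak k$ and $A_0$, and $\mathbf G$ its connected Lie group. An *averaged drift* is an element of the convex hull of $\{\kappa A_0\kappa^{-1}\mid\kappa\in\mathbf K\}$. The letter $c$ denotes positive constants.

### A. Reachable Sets

**Proposition II.1** [2, 10].

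(a) Let $\ell=\dim\mathbf G$. There are $X_1,\dots,X_\ell\in\mathfrak k\cup\{A_0\}$ and $\tau\in(0,\infty)^\ell$ such that $\Phi(t):=\mathrm e^{t_\ell X_\ell}\cdots\mathrm e^{t_1X_1}$ has invertible differential at $\tau$. In particular, $\mathbf S$ has interior points in $\mathbf G$.

(b) One has $\mathbf S=\mathbf G$ if $\mathbf S$ is dense in $\mathbf G$, if $\mathbb 1\in\operatorname{int}\mathbf S$, or if $\mathbf G$ is compact.

(c) The equality $\mathbf S=\mathbf G$ persists under small perturbations of $A_0$ within $\mathfrak s$.

(d) If $X$ is an averaged drift, then $\mathrm e^{tX}\in\overline{\mathbf S}$ for all $t\ge0$.

We also use the quantitative inverse function theorem. Consider a family of maps with uniformly bounded first and second derivatives, whose Jacobian determinant at a base point has modulus at least $\eta$. For $\varrho\le c\eta$, the image of the $\varrho$-ball about the base point contains the ball of radius $c\eta\varrho$ about its image.

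The next statement is part of the theory of the flag type of a semigroup.

**Theorem II.1** (San Martin and Tonelli [8]; see also [9]). *Let a proper subsemigroup of $SL(M)$ have non-empty interior. Then for some $0<k<\dim M$ it leaves invariant a non-empty compact set of $k$-dimensional subspaces, all of which are complementary to one fixed subspace.*

### B. Symmetric Interior Points

**Lemma II.1.** *The interior of $\mathbf S$ in $\mathbf G$ contains an element commuting with $\mathbf K$.*

**Proof.** Take $\Phi$ and $\tau$ from Proposition II.1(a). The Jacobian of $\Phi$ at $\varepsilon\tau$ is analytic in $\varepsilon$ and non-zero at $\varepsilon=1$. So for some $p$, its modulus is at least $c\varepsilon^p$ for small $\varepsilon>0$. The ball of radius $c\varepsilon^{p+1}$ about $\varepsilon\tau$ lies in the positive orthant. Hence $\mathbf S$ contains a ball of radius $c\varepsilon^q$ about $g_0:=\Phi(\varepsilon\tau)$, where $q:=2p+1$.

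Let $\Pi$ be the Haar average of conjugation by $\mathbf K$ on $\mathfrak s$. The mean of a continuous vector-valued function on a path-connected space, with respect to a probability measure of full support, equals its unweighted average over some finite set [11]. Thus there are $\kappa_1,\dots,\kappa_L\in\mathbf K$ with $\Pi=L^{-1}\sum_j\operatorname{Ad}_{\kappa_j}$. Define
$$g_{r+1}:=\prod_{j=1}^L\kappa_j\,g_r\,\kappa_j^{-1}\in\mathbf S .$$
Write $g_r=\exp(Z_r+Y_r)$ with $\Pi Z_r=Z_r$ and $\Pi Y_r=0$. Conjugation by $\kappa_j$ fixes $Z_r$, and the conjugates of $Y_r$ sum to zero. The Baker-Campbell-Hausdorff formula therefore gives
$$\log g_{r+1}=LZ_r+O\big(\|Y_r\|\,(\|Z_r\|+\|Y_r\|)\big).$$
By induction, $Z_r=O(\varepsilon)$ and $Y_r=O(\varepsilon^{r+1})$ for each fixed $r$. So $g_q$ lies within $O(\varepsilon^{q+1})$ of $\exp Z_q$, which commutes with $\mathbf K$.

On the other hand, $g_q=ug_0v$ with $u,v\in\mathbf S$ remaining in a compact set. Hence $\mathbf S$ contains a ball of radius $c\varepsilon^q$ about $g_q$. For small $\varepsilon$, the element $\exp Z_q$ is interior to this ball. ∎

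### C. Overdamped Splittings

For a splitting $M=E\oplus F$, let $P$ be the projection onto $E$ along $F$, and put $T_{EE}:=PT|_E$. We call the splitting *overdamped* if $E$ and $F$ are non-zero and $\mathbf K$-invariant, and
$$TE\cap F=\{0\}\qquad\text{for all }T\in\mathbf S .$$
In words, no control transfers a non-zero vector of $E$ completely into $F$. Since $\mathbf S$ is connected, it is equivalent to require $\det T_{EE}>0$ on $\mathbf S$.

**Theorem II.2.** *Let $\mathfrak s=\mathfrak{sl}(M)$. The following are equivalent:*

(a) *$\mathbf S\ne SL(M)$;*

(b) *there is an overdamped splitting;*

(c) *there is an overdamped splitting such that, with $k=\dim E$,*
$$\det T_{EE}\ \ge\ c\,\|\Lambda^kT\|\qquad\text{for all }T\in\mathbb R^+\overline{\mathbf S}. \tag{2}$$

**Proof.** The implications (c)⇒(b)⇒(a) are clear. Assume (a), and take the compact set given by Theorem II.1.

Normalise the Plücker vectors of its members by $\varphi_0=1$, where the linear form $\varphi_0$ on $\Lambda^kM$ corresponds to the fixed complement. This yields a compact set $C$ in an affine hyperplane, which spans a closed pointed convex cone $W$. For $v\in C$, the function $T\mapsto\varphi_0(\Lambda^kT\,v)$ has no zero on the connected set $\mathbf S$, so it is positive. Thus $W$ is $\mathbf S$-invariant. Its linear span is invariant under $SL(M)$, so $W$ has interior points by irreducibility.

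Let $v\in C$, and let $\varphi\ne0$ lie in the dual cone $W^*$. The polynomial $h\mapsto\varphi(\Lambda^kh\,v)$ on $\operatorname{End}M$ is non-zero. It is affine in each matrix entry, hence harmonic. It is non-negative on the open set $\mathbb R^+\operatorname{int}\mathbf S$, so it is positive there by the minimum principle. Therefore each $g\in\operatorname{int}\mathbf S$ maps $W\setminus\{0\}$ into $\operatorname{int}W$.

By the Perron-Frobenius theorem for cones [12], $\Lambda^kg$ has a simple eigenvalue exceeding all others in modulus. Its right eigenvector $v$ lies in $\operatorname{int}W$, and its left eigenvector $\varphi$ lies in $\operatorname{int}W^*$. In particular, the $k$ largest eigenvalues of $g$ are strictly larger in modulus than the rest. Let $M=E\oplus F$ be the corresponding spectral splitting. With $\varphi(v)=1$ we have
$$\varphi(\Lambda^kT\,v)=\det T_{EE}.$$

Now choose $g$ as in Lemma II.1. Then $E$ and $F$ are $\mathbf K$-invariant.

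Finally, suppose a linear map $L$ preserves $W$ and $\varphi(Lv)=0$. Then $Lv=0$. Since $v$ is interior and $W$ is pointed, $L=0$. By compactness, $\varphi(Lv)\ge c\|L\|$ for all $L$ preserving $W$, which gives (2). ∎

The next lemma excludes splittings, and the one after it constructs them. In both, a multiple of $\mathbb 1$ may be added to the drift, so they apply to $A$ as well as to $A_0$. By the *rates* of an operator we mean the negatives of the real parts of its eigenvalues, counted with multiplicity.

**Lemma II.2.** *Assume (2), and let $X$ be an averaged drift. Let $M^{\mathbb C}=\bigoplus_\beta M_\beta$ be a decomposition invariant under $X$ and $P$, and put $k_\beta:=\dim(M_\beta\cap E^{\mathbb C})$. Call the $k_\beta$ smallest rates of $X$ on $M_\beta$ slow, and its other rates fast. Then*

(a) *no slow rate of any block exceeds a fast rate of any block;*

(b) *in each block, the $E$-minor of $\mathrm e^{tX}$ is non-zero for all $t\ge0$.*

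**Proof.** The minor $\det(\mathrm e^{tX})_{EE}$ is the product of the minors of the blocks, which gives (b).

Its modulus is at most a polynomial in $t$ times $\mathrm e^{-t\sigma}$, where $\sigma$ is the sum of the $k$ slow rates. Also $\|\Lambda^k\mathrm e^{tX}\|\ge\mathrm e^{-t\sigma_0}$, where $\sigma_0$ is the sum of the $k$ smallest rates of $X$ overall. By (2), $\sigma\le\sigma_0$. This proves (a). ∎

**Lemma II.3.** *Let $M=E\oplus F$ be a non-trivial $\mathbf K$-invariant splitting, orthogonal for some $\mathbf K$-invariant inner product. Put $Q(x):=\|x_E\|^2-\|x_F\|^2$. Suppose that, for some $\mu$,*
$$\tfrac12\dot Q+\mu Q\ge0 \tag{3}$$
*along all solutions of $\dot x=Ax$. Then $Q(Tx)\ge\mathrm e^{-2\mu t}Q(x)$ for every pulse sequence $T$ of duration $t$, and the splitting is overdamped.*

**Proof.** Pulses preserve $Q$, and $\mathrm e^{2\mu t}Q$ is non-decreasing between them. Thus $Q(Tx)>0$ for $0\ne x\in E$, whereas $Q\le0$ on $F$. ∎

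*Further Notes and References.* The cone $W$ is constructed as in [9]. The recursion in Lemma II.1 is that of concatenated dynamical decoupling [13], and Sussmann [14] used symmetries in a related way to study local controllability. Theorem II.2 is akin to the alternative between dominated splittings and homotheties in smooth dynamics [15]. Inequality (3) is the familiar cone condition from the theory of inertial manifolds [16].

## III. Developments for Coherently Controlled Open Systems

### A. System Algebras Containing All Hamiltonians

We return to Eqn. (1). The following list can be extracted from Dynkin's work [17]; we include a short derivation.

**Lemma III.1.** *A Lie algebra with $\mathfrak u\subset\mathfrak s\subset\mathfrak{sl}(V)$ is $\mathfrak u$, $\mathfrak{so}(V)$ or $\mathfrak{sl}(V)$, with one exception. For $N=4$ it may be $\mathfrak{sl}(6,\mathbb R)$ acting on $V\cong\Lambda^2\mathbb R^6$, where $\mathfrak u\cong\mathfrak{so}(6)$.*

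**Proof.** The algebra $\mathfrak s$ is traceless and irreducible on $V^{\mathbb C}$, hence semisimple. Choose a Cartan decomposition $\mathfrak s=\mathfrak k'\oplus\mathfrak p$ with $\mathfrak u\subset\mathfrak k'$. Some inner product makes $\mathfrak k'$ skew and $\mathfrak p$ symmetric [18]. By Schur's lemma it is proportional to the given one.

For $N=2$ one has $\mathfrak u=\mathfrak{so}(V)$. For $N\ge3$ the real $\mathfrak u$-module $\mathfrak{so}(V)/\mathfrak u$ is irreducible [19]. So $\mathfrak k'$ is $\mathfrak{so}(V)$ or $\mathfrak u$. In the first case $\mathfrak p$ is zero or consists of all traceless symmetric operators.

It remains to treat $\mathfrak k'=\mathfrak u$ with $\mathfrak p\ne0$ and $N\ge3$. Since $\mathfrak k'$ is simple, so is $\mathfrak s$. Cartan's classification [20] leaves four candidates.

* $\mathfrak{sl}(N,\mathbb C)$ is excluded, because a faithful irreducible module of its complexification has dimension at least $N^2$.
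* $\mathfrak{so}(6,1)$, for $N=4$, is excluded, because $\mathfrak{so}(7,\mathbb C)$ has no irreducible module of dimension $15$.
* $\mathfrak e_{7(7)}$, for $N=8$, is excluded, because $E_7$ has no irreducible module of dimension $63$.
* $\mathfrak{sl}(6,\mathbb R)$, for $N=4$, has $\Lambda^2\mathbb R^6$ as its only such module of dimension $15$, up to an automorphism. ∎

In the exceptional case we put $M:=\mathbb R^6$, lift $\mathfrak k$, $\mathfrak u$ and $A_0$ to $\mathfrak{sl}(6,\mathbb R)$, and define overdamped splittings by the lifted system. In all other cases $M:=V$.

### B. A Necessary and Sufficient Criterion

**Theorem III.1.** *The unital system (1) with unbounded controls is WH-controllable if and only if*

(i) *$\mathfrak u\subset\mathfrak s$ (the rank condition), and*

(ii) *$A_0$ is skew-symmetric, or $M$ has no overdamped splitting.*

*In that case $\mathbf S$ is one of the groups $\mathbf U$, $SO(V)$, $SL(V)$ or, for $N=4$, $\Lambda^2SL(6,\mathbb R)$. In particular $\mathbf U\subset[1,\infty)\cdot\overline{\mathbf P}_\Sigma$.*

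**Proof.** If $\mathbf U\subset\overline{\mathbf S}$, then $\mathfrak u$ lies in the Lie algebra of $\overline{\mathbf G}$. The Lie algebras of a connected Lie subgroup and of its closure have the same derived algebra. Hence $\mathfrak u=[\mathfrak u,\mathfrak u]\subset\mathfrak s$, so (i) is necessary.

Assume (i). By Lemma III.1, $\mathbf G$ is one of the four listed groups. If $A_0$ is skew, then $\mathbf G$ is compact and $\mathbf S=\mathbf G\supset\mathbf U$.

Otherwise $\mathfrak s\cong\mathfrak{sl}(M)$. By Theorem II.2, $\mathbf S=\mathbf G$ holds exactly when $M$ has no overdamped splitting. The exceptional case needs one remark. If the lifted semigroup maps onto $SL(6,\mathbb R)/\{\pm\mathbb 1\}$, its interior contains $\mathbb 1$ or $-\mathbb 1$. It then contains $\mathbb 1$ by squaring, so the lifted semigroup is all of $SL(6,\mathbb R)$.

It remains to show that $\mathbf U\subset\overline{\mathbf S}$ forces $\mathbf S=\mathbf G$. Let $\mathbf S'$ be generated by $\mathbf U$ and the $\mathrm e^{tA_0}$, $t\ge0$. Since $\mathfrak u$ is irreducible on $M$, Theorem II.2 with $\mathbf U$ in place of $\mathbf K$ gives $\mathbf S'=\mathbf G$. But $\mathbf S'\subset\overline{\mathbf S}$. So $\mathbf S$ is dense in $\mathbf G$, and Proposition II.1(b) applies. ∎

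**Remark III.1.** If the irreducible $\mathbf K$-components of $M$ are pairwise inequivalent, there are only finitely many invariant splittings. Condition (ii) then amounts to finitely many transfer problems, each asking only that *one* non-zero vector of $E$ can be moved into $F$.

**Remark III.2.** Let $\Gamma$ be self-adjoint and not scalar, and let $N\ne4$. If all unitary gates are reachable up to a factor, then so is every linear map of $V$ with positive determinant.

### C. The Ratio of Hamiltonian Drift to Relaxation

Now assume that the closed system is controllable, that is, $\mathcal H$ and $\mathfrak k$ generate $\mathfrak u$. Put $\Gamma_0:=\Gamma-\bar r\mathbb 1$ and consider
$$A(\gamma):=\mathcal H-\gamma\Gamma,\qquad A_0(\gamma)=\mathcal H-\gamma\Gamma_0,\qquad\gamma>0 .$$
We read the conjecture of [1] as saying that WH-controllability holds below some critical $\gamma$ and fails above it.

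Call the drift *refocusable* if some finite subgroup of $\mathbf K$ commutes with $\Gamma$ and averages $\mathcal H$ to zero. For qubits under local control, the Pauli group does this for every $H_d$ and every $\Gamma$ that is diagonal in the Pauli basis.

**Theorem III.2.** *Let the closed system be controllable.*

(a) *If the rank condition holds for one $\gamma_1>0$, the system is WH-controllable for all sufficiently small $\gamma>0$.*

(b) *If the drift is refocusable, there is $\gamma_c\in(0,\infty]$ such that the system is WH-controllable exactly for $\gamma<\gamma_c$. Moreover, each fixed gate is realised, up to a factor, by pulse sequences whose duration stays bounded as $\gamma\to0$.*

We first show that pulse sequences can be inverted to any order in $\gamma$. This is an instance of Lawson's results on groups that are compact modulo their radical [21], and it parallels concatenated error-corrected gates [22].

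Let $\mathbf G_q$ and $\mathbf S_q$ be the connected Lie group and the semigroup generated by $\mathbf K$ and $A_0(\gamma)$ when $\gamma$ is a formal variable with $\gamma^{q+1}=0$.

**Lemma III.2.** *If the closed system is controllable, then $\mathbf S_q=\mathbf G_q$ for all $q\ge0$.*

**Proof.** The group $\mathbf G_0=\mathbf U$ is compact, which settles $q=0$.

For $q\ge1$, the kernel $Z$ of $\mathbf G_q\to\mathbf G_{q-1}$ consists of elements $\mathbb 1+\gamma^qz$ with $z$ traceless. We regard it as an additive subgroup of $\mathfrak{sl}(V)$. An element with constant term $u\in\mathbf U$ acts on it by $z\mapsto uzu^{-1}$, and the Haar mean of $uzu^{-1}$ is zero by Schur's lemma. By connectedness, $z-uzu^{-1}$ lies in the identity component of $Z$, which is a linear subspace. Averaging over $u$ shows that $Z$ equals this subspace.

Assume $\mathbf S_{q-1}=\mathbf G_{q-1}$. Each $g\in\mathbf S_q$ then has a partner $h\in\mathbf S_q$ with $gh=:z'\in Z$. Hence $\Omega:=Z\cap\operatorname{int}\mathbf S_q$ is a non-empty open additive semigroup. For $z\in\Omega$ and integers $m\ge1$, the element $g(\mathbb 1+\gamma^qz)^mh$ corresponds to $m\,uzu^{-1}+z'\in\Omega$. Here $u$ is the constant term of $g$, which can be any element of $\mathbf U$.

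A linear form that is non-negative on $\Omega$ is thus non-negative on the orbit of $z$. Its mean on this orbit is zero, so it vanishes at $z$. Since $\Omega$ is open, the form is zero. Therefore $0$ is a convex combination of points of $\Omega$. Make the weights rational by moving one of the points slightly, and clear denominators. This gives $0\in\Omega$, that is, $\mathbb 1\in\operatorname{int}\mathbf S_q$. ∎

**Proof of Theorem III.2.** (a) The algebra $\mathfrak s(\gamma_1)$ contains $\mathcal H$, hence also $\Gamma_0$. So every $\mathbf S(\gamma)$ lies in the group $\mathbf G:=\mathbf G(\gamma_1)$.

Take $\Phi$ and $\tau$ from Proposition II.1(a) at $\gamma_1$, and define $\Phi_\gamma$ by replacing $A_0(\gamma_1)$ with $A_0(\gamma)$. The Jacobian at $\tau$ is analytic in $\gamma$ and not identically zero. Hence, for some $q$ and all small $\gamma>0$, the semigroup $\mathbf S(\gamma)$ contains a ball of radius $c\gamma^q$ about $\Phi_\gamma(\tau)$.

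By Lemma III.2, one fixed choice of pulses and durations gives $v_\gamma\in\mathbf S(\gamma)$ with
$$v_\gamma\,\Phi_\gamma(\tau)=\mathbb 1+O(\gamma^{q+1}). \tag{4}$$
For small $\gamma$ it follows that $\mathbb 1\in\operatorname{int}\mathbf S(\gamma)$. Thus $\mathbf S(\gamma)=\mathbf G\supset\mathbf U$.

(b) Refocusing makes $-\gamma\Gamma_0$ an averaged drift. So for every $\gamma>0$, $\mathfrak s(\gamma)$ is the algebra generated by $\mathfrak u$ and $\Gamma_0$. The set of WH-controllable $\gamma$ is non-empty by (a), and it is open by Theorem III.1 and Proposition II.1(c).

For $\gamma'>\gamma$ we have $A_0(\gamma')=A_0(\gamma)-(\gamma'-\gamma)\Gamma_0$. Trotter's formula then gives $\mathbf S(\gamma')\subset\overline{\mathbf S(\gamma)}$. The set is therefore an interval $(0,\gamma_c)$.

Refocusing also places $\mathcal H$ in the Lie algebra of $\mathbf G_q$, so $\mathbf G_q$ contains every constant $u\in\mathbf U$. We may thus replace $\mathbb 1$ by $u$ in (4). For small $\gamma$, a small change of $\tau$ then produces $u$ exactly, and the duration stays bounded. ∎

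Without refocusing, the conjecture fails.

**Theorem III.3.** *There is a three-level system, controllable without relaxation and with $\Gamma$ a sum of double commutators, for which the following holds. For some $0<\gamma_-<1<\gamma_+$, it is WH-controllable at $\gamma_-$ and at $\gamma_+$, but not on a neighbourhood of $\gamma=1$. This behaviour persists under small changes of $H_d$ and $\Gamma$.*

**Proof.** Let $e_{jk}$ be the matrix units. Let the controls span the traceless diagonal matrices, and take
$$H_d=e_{12}+e_{21}+e_{23}+e_{32}.$$
These generate $\mathfrak{su}(3)$. Decompose $V=V_1\oplus V_2\oplus V_3\oplus V_4$, where $V_1$ is the diagonal part and $V_2,V_3,V_4$ belong to the index pairs $12$, $13$, $23$.

The diagonal blocks of $\mathcal H$ vanish. So $\mathcal H=L-L^\top$, where $L$ strictly raises the block index. Put $E:=V_1$, let $P_F$ be the orthogonal projection onto $F:=E^\perp$, and set
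$$\Gamma:=a\mathbb 1+L+L^\top+\eta P_F .$$

For large $a$ this is a sum of double commutators. Indeed, let $(F_i)$ be an orthonormal basis of $V$. The map $C\mapsto\sum C_{ij}\operatorname{ad}_{F_i}\operatorname{ad}_{F_j}$, from real symmetric matrices to symmetric operators on $V$, is injective by uniqueness of the Kossakowski matrix [23]. It is therefore bijective. It sends the unit matrix to a positive multiple of $\mathbb 1$, so the matrix belonging to $\Gamma$ is positive definite for large $a$.

The drift now reads
$$A(\gamma)=(1-\gamma)L-(1+\gamma)L^\top-\gamma\eta P_F-\gamma a\mathbb 1 .$$

*Step 1: $\eta=0$.* The pulse $\operatorname{diag}(-1,1,-1)$ reverses the sign of $A_0(\gamma)$, so $\mathbf S(\gamma)$ is a group. We show that $\mathfrak s(\gamma)=\mathfrak{sl}(V)$ for all but finitely many $\gamma$.

Let $\mathcal M$ be the Lie algebra over $\mathbb R[\gamma]$ generated by $\mathfrak k$ and $A_0(\gamma)$. Let $\mathfrak l$ consist of the values $p(0)$ of all matrix polynomials $p$ with $\gamma^jp\in\mathcal M$ for some $j\ge0$. Then $\mathfrak l$ is a Lie algebra containing $\mathfrak u$.

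The operator $A_0(\gamma)$ is the sum of four operators $a_{12},a_{21},a_{23},a_{32}$. Here $a_{jk}$ is $-\mathrm i\operatorname{ad}_{e_{jk}}$, with the index-raising blocks multiplied by $1-\gamma$ and the index-lowering blocks by $1+\gamma$. These operators have distinct weights under $\mathbf K$, so each lies in $\mathcal M^{\mathbb C}$. One computes
$$a_{12}a_{32}\,e_{21}=(1-\gamma)^2e_{32},\qquad a_{32}a_{12}\,e_{21}=(1-\gamma^2)\,e_{32}.$$
Since $[e_{12},e_{32}]=0$, it follows that $[a_{12},a_{32}]=\gamma p(\gamma)$ with $p(0)e_{21}=-2e_{32}$.

The operator $p(0)$ is a sum of commutators of skew with symmetric operators, so it is symmetric. Taking real and imaginary parts, we see that $\mathfrak l$ contains a non-zero symmetric operator. By Lemma III.1, $\mathfrak l=\mathfrak{sl}(V)$. Polynomials forming a basis at $\gamma=0$ do so for all but finitely many $\gamma$, which proves the claim.

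Choose $\gamma_-<1<\gamma_+$ with $\mathbf S(\gamma_\pm)=SL(V)$. By Proposition II.1(c), these equalities persist for some small $\eta>0$, which we now fix.

*Step 2: $\gamma$ near $1$.* Use the $\mathbf K$-invariant norm $\|x\|^2:=\sum_jR^{2j}|x_j|^2$, where $x_j\in V_j$. In this norm $\|L^\top\|=O(1/R)$. At $\gamma=1$ we obtain
$$\tfrac12\dot Q+\big(a+\tfrac\eta2\big)Q\ \ge\ \big(\tfrac\eta2-O(1/R)\big)\|x\|^2 .$$
For large $R$ the right-hand side is positive definite, so (3) survives small changes of the drift. By Lemma II.3, $E\oplus F$ is overdamped. Since $A_0$ is not skew, Theorem III.1 rules out WH-controllability. Persistence at $\gamma_\pm$ follows again from Proposition II.1(c). ∎

### D. Spin Networks under Local Control

Consider $n\ge2$ spins with $\mathbf K=\operatorname{Ad}_{SU(2)^{\otimes n}}$ and
$$H_d=\sum_{i<j}J_{ij}\,\sigma_{i,z}\sigma_{j,z},$$
where the non-zero couplings form a connected graph. The spins relax independently, identically and unitally: $\sigma_z$ decays at rate $r_1=1/T_1\ge0$, and $\sigma_x,\sigma_y$ decay at rate $r_2=1/T_2>0$. Complete positivity requires $r_2\ge r_1/2$. Put
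$$b:=\max_i\Big(\sum_{j\ne i}J_{ij}^2\Big)^{1/2},\qquad J:=\max_{i<j}|J_{ij}|,$$
$$\Delta:=2r_1-r_2,\qquad\delta:=\min\{\Delta,\ r_1/2\}.$$

**Theorem III.4.** *For every such network the following holds.*

(a) *If $\Delta\le0$, that is, $T_2\le T_1/2$, the network is WH-controllable, however weak its couplings are.*

(b) *If $\Delta>0$, it is WH-controllable provided*
$$4J^2>\delta(r_1-\delta)\qquad\text{or}\qquad4b^2>\Delta(r_1+\Delta/16).$$

(c) *If $\Delta>0$ and $4b^2\le\delta(r_1-\delta)$, it is not WH-controllable.*

*Whenever the network is WH-controllable, $\mathbf S=SL(V)$.*

Suppose that $\Delta>0$ and that all couplings are scaled by a common factor. By Theorem III.2(b), WH-controllability holds exactly when $b$ exceeds a critical value $b_c$. The theorem gives
$$\delta(r_1-\delta)\ \le\ 4b_c^2\ \le\ \Delta(r_1+\Delta/16). \tag{5}$$
Neither bound depends on $n$ or on the graph. Since $\Delta\le3r_1/2$, the bounds on $b_c$ differ by a factor of less than $2.6$. This factor tends to $1$ as $T_2/T_1\downarrow1/2$. For two spins $b=J$, so the lower bound is the exact threshold.

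**Proof.** For $\emptyset\ne B\subset\{1,\dots,n\}$, let $V_B$ be the span of the Pauli strings with support $B$. We call $|B|$ their *weight*. The $V_B$ are pairwise inequivalent irreducible $\mathbf K$-modules.

*Step 1: the system algebra.* The closed system is controllable [1, 24], and the drift is refocusable. So $\mathfrak s$ contains $\mathfrak u$ and the non-zero symmetric operator $\Gamma_0$.

For $n=2$ we must exclude the exceptional algebra. Its elements commuting with $\mathbf K$ are the matrices $\operatorname{diag}(\alpha\mathbb 1_3,-\alpha\mathbb 1_3)$ on $\mathbb R^6$. They act on $V_{\{1\}}$ and $V_{\{2\}}$ by opposite scalars. The $\mathbf K$-average of $\Gamma_0$, however, acts on both by $-(r_1+2r_2)/5\ne0$. Hence $\mathfrak s=\mathfrak{sl}(V)$ for all $n\ge2$, and the last assertion follows from Theorem III.1.

*Step 2: proof of (c).* Let $E$ be the span of the strings of weight one, $F:=E^\perp$, and $\mu:=r_2+\delta$. Then
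$$\max(r_1,r_2)\le\mu\le2\min(r_1,r_2),$$
so $\Gamma\le\mu$ on $E$ and $\Gamma\ge\mu$ on $F$. Since $\mathcal H$ is skew,
$$\tfrac12\dot Q+\mu Q=\langle x_E,(\mu-\Gamma)x_E\rangle+\langle x_F,(\Gamma-\mu)x_F\rangle-2\langle x_F,\mathcal Hx_E\rangle . \tag{6}$$

The operator $\mathcal H$ annihilates each $\sigma_{i,z}$. It maps the $\sigma_{i,x}$ and $\sigma_{i,y}$ to mutually orthogonal vectors of norm at most $2b$, on whose span $\Gamma=r_1+r_2$. Let $\xi$ be the norm of the transverse part of $x_E$, and $\zeta$ the norm of the projection of $x_F$ onto that span. Then (6) is at least
$$\delta\xi^2+(r_1-\delta)\zeta^2-4b\,\xi\zeta .$$
This is non-negative when $4b^2\le\delta(r_1-\delta)$. Lemma II.3 and Theorem III.1 now give (c).

For (a) and (b), suppose the network is not WH-controllable. Then some splitting satisfies (2), and $E=\bigoplus_{B\in\mathcal E}V_B$ for a non-empty proper family $\mathcal E$ of supports. The space $F$ is the sum of the remaining $V_B$.

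*Step 3: solvable blocks.* We use the exact solvability of the relaxing Ising model, cf. [25]. For a set $C$ of spins, average $A$ over independent $\sigma_x$-flips of the spins in $C$. The result $X_C$ has the same relaxation as $A$, but all couplings touching $C$ are removed.

Use strings in $\mathbb 1,\sigma_z,\sigma_\pm$. Fix any string on $C$. Fix a set $R$ disjoint from $C$, and put $\sigma_{\epsilon_i}$, with $\epsilon_i=\pm$, on each $i\in R$. Let each remaining spin, called *free*, range over $\operatorname{span}\{\mathbb 1,\sigma_z\}$. The resulting block is invariant under $X_C$. Apart from a scalar due to relaxation on $C\cup R$, the drift acts on it as a sum over the free spins $j$ of the matrices
$$\begin{pmatrix}0&-2\mathrm ih_j\\-2\mathrm ih_j&-r_1\end{pmatrix},\qquad h_j:=\sum_{i\in R}\epsilon_iJ_{ij}. \tag{7}$$
For $R=\emptyset$ we split the block further into single strings. This decomposes $V^{\mathbb C}$ into blocks invariant under $X_C$ and $P$.

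If $4|h|>r_1$, the upper left entry of the exponential of $t$ times (7) oscillates and has zeros. If $4|h|\le r_1$, the smaller rate of (7) is
$$s(h):=\tfrac12\Big(r_1-\sqrt{r_1^2-16h^2}\Big),\qquad\text{and}\qquad4h^2=s(h)\big(r_1-s(h)\big)\le r_1s(h).$$

Call a block *critical* if the string with $\mathbb 1$ on all free spins is its only string in $E$. Let $\rho_0$ be the eigenvalue of $\Gamma$ on this string. For $B'\notin\mathcal E$, the string $\prod_{j\in B'}\sigma_{j,z}$ is a block in $F$ with rate $|B'|r_1$. So for every critical block, Lemma II.2 yields
$$4|h_j|\le r_1\ \text{ for all free }j,\qquad\rho_0+\sum_{j\text{ free}}s(h_j)\le|B'|\,r_1 . \tag{8}$$

*Step 4: the splitting is by weight.* Let $B\in\mathcal E$ and $B'\notin\mathcal E$. Lemma II.2, applied with all spins decoupled, gives
$$|B|\max(r_1,r_2)\le|B'|\min(r_1,r_2).$$
Hence $r_1>0$ and $|B|\le|B'|$.

Suppose $|B|=|B'|$. Then $r_1=r_2$, and no set larger than $B$ belongs to $\mathcal E$. So the blocks with $C=\emptyset$ and $R=B$ are critical. As $B$ is a proper subset of a connected graph, some choice of signs makes some $h_j\ne0$. This contradicts (8). Therefore
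$$\mathcal E=\{B\mid1\le|B|\le w\}\qquad\text{for some }1\le w\le n-1 .$$

*Step 5: bounds on the couplings.* Fix a spin $i$. Order the other spins so that the moduli of their couplings to $i$ satisfy $J_1\ge\dots\ge J_{n-1}$. Then $J_1>0$.

Take $R=\{i\}$. Let $C$ consist of the last $w-1$ spins, each carrying an operator of rate $\max(r_1,r_2)$. This block is critical. With $|B'|=w+1$, (8) becomes
$$\sum_{j\le n-w}s(J_j)\ \le\ \Delta-(w-1)\max\{r_1-\Delta,\,0\}. \tag{9}$$
The left-hand side is positive, so $\Delta>0$. This proves (a).

Moreover, $s(J_1)\le\delta$, and hence $4J_1^2\le\delta(r_1-\delta)$. As $i$ was arbitrary, this proves the first alternative in (b).

For the second alternative, let $i$ attain $b$. If $w=1$, then (9) gives $4b^2\le r_1\Delta$.

If $w\ge2$, we use one more critical block. Take $C=\emptyset$, let $R$ consist of the first $w$ spins, and choose the signs so that $h_i=J_1+\dots+J_w$. By (8),
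$$\frac{r_1^2}{16}\ge\Big(\sum_{j\le w}J_j\Big)^2\ge\sum_{j\le w}(2j-1)J_j^2\ge4\sum_{j=2}^wJ_j^2\ge4\sum_{j>n-w}J_j^2 .$$
Together with (9), this gives
$$4b^2\ \le\ r_1\Delta-r_1\max\{r_1-\Delta,0\}+\frac{r_1^2}{16}\ \le\ r_1\Delta+\frac{\Delta^2}{16}.$$
The last step is clear for $\Delta\ge r_1$. For $\Delta<r_1$ it follows from $r_1^2-\Delta^2\le16r_1(r_1-\Delta)$. In both cases the second alternative in (b) fails, which completes the proof. ∎

For isotropic noise, the Ising form of the coupling is inessential.

**Corollary III.1.** *Let $n\ge2$ locally controlled spins relax independently with $r_1=r_2=r>0$. Let $H_d=\sum_{i<j}\sum_{\alpha,\alpha'}J_{ij}^{\alpha\alpha'}\sigma_{i,\alpha}\sigma_{j,\alpha'}$ have a connected coupling graph. With the Frobenius norm of the $3\times3$ matrices $J_{ij}=J_{ji}^\top$, put $\beta^2:=\max_i\sum_{j\ne i}\|J_{ij}\|_F^2$. The network is WH-controllable if $\beta\ge r$, and it is not if $\beta\le r/6$.*

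**Proof.** Average the drift over the rotations of each spin $j$ about a unit vector $a_j$. This leaves $\Gamma$ unchanged and yields, up to local rotations, an Ising network with couplings $a_i^\top J_{ij}a_j$.

Let $i$ attain $\beta$. Take for $a_i$ a top eigenvector of $\sum_jJ_{ij}J_{ij}^\top$, and take $a_j$ parallel to $J_{ij}^\top a_i$. Then $b^2\ge\beta^2/3$. If $\beta\ge r$, we get $4b^2>17r^2/16$. A small generic change of the axes preserves this inequality and makes the Ising graph connected. Theorem III.4(b) and Proposition II.1(d) give WH-controllability.

Conversely, let $x=\sum_i x_i$ have weight one, with $x_i\in V_{\{i\}}$. Then
$$|\mathcal Hx|^2\le\sum_{i<j}4\|J_{ij}\|_F^2\,(|x_i|+|x_j|)^2\le8\beta^2|x|^2 .$$
If $\beta\le r/6$, this gives $|\mathcal Hx|\le r|x|/2$. So (6) is non-negative for $\mu=3r/2$, and the splitting at weight one is overdamped. WH-controllability would imply $\mathbf S=SL(V)$, as in Step 1 above, which is impossible. ∎

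For spins that are not identical, WH-controllability can be checked on pairs.

**Proposition III.1.** *Consider locally controlled spins with two-body couplings and independent relaxation, where each one-spin relaxation term is diagonal in some Pauli basis. Suppose that the pairs which are WH-controllable in isolation form a connected graph on all spins. Then the network is WH-controllable.*

**Proof.** We may assume $n\ge3$. WH-controllable pairs are coupled, so the closed system is controllable by the averaging used in the preceding proof. This settles $\Gamma=0$. Otherwise, refocusing and Lemma III.1 give $\mathfrak s=\mathfrak{sl}(V)$.

Suppose a splitting satisfies (2). Each Pauli string lies in $E$ or in $F$. Isolate one of the given pairs by averaging over the Pauli group of the other spins. Then $\overline{\mathbf P}_\Sigma$ contains every Clifford gate on the pair, multiplied by a positive operator that is diagonal in the Pauli basis.

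Clifford gates act transitively on the fifteen non-trivial strings of a pair. By (2), a string of $E$ therefore stays in $E$ when its non-trivial part on the pair is replaced by any other non-trivial one. On a connected graph, such moves link all non-trivial strings. Thus $E=V$, a contradiction. ∎

Combined with Theorem III.2, this shows that finitely many types of coupled pairs admit one noise level below which all connected networks built from them are WH-controllable.

## IV. Consequences for Optimisation Tasks

### Minimal Loss

A pulse sequence of duration $t$ has determinant $\mathrm e^{-\bar rt\dim V}$. If it is a positive multiple of a unitary gate, the factor must be $\mathrm e^{-\bar rt}$. Minimising the loss is therefore a time-optimal control problem for the drift $A_0$, whatever $\Gamma$ is. This extends the corresponding observation of [1] for scalar $\Gamma$. Under the hypotheses of Theorem III.2(b), each fixed gate can be realised with the factor $1-O(\gamma)$.

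### Fastest Relaxation

Let $R^*$ be the supremum of $-t^{-1}\log\|T\|$ over all pulse sequences $T$ of duration $t>0$, where $\|\cdot\|$ is the operator norm on $V$. This is the best rate at which coherent control can erase all information in the system. For relaxation rates of particular driven chains and circuits, see [26].

**Corollary IV.1.** *Consider a network as in Theorem III.4. If it is WH-controllable, then*
$$R^*=\bar r=\frac{4^{n-1}}{4^n-1}\;n\,(r_1+2r_2).$$
*Under the hypothesis of Theorem III.4(c), on the other hand, $R^*\le r_2+\delta\le2r_1$ for every $n$.*

**Proof.** The determinant gives $R^*\le\bar r$. If $\mathbf S$ is a group, some pulse sequence of positive duration is a multiple of $\mathbb 1$, so equality holds. In case (c), Lemma II.3 gives $|Tx|\ge\mathrm e^{-(r_2+\delta)t}|x|$ for all $x$ of weight one. ∎

Thus, for $T_2>T_1/2$, raising the couplings across the window (5) changes the optimal relaxation rate from bounded to proportional to $n$.

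### Non-Unital Relaxation

Suppose the spins of the Ising network relax towards a polarised state along $z$. Averaging the drift with its conjugate under $\sigma_x^{\otimes n}$ preserves $H_d$, $T_1$ and $T_2$, and removes the non-unital term. So the positive assertions (a) and (b) of Theorem III.4 hold at any bath temperature: for each $U$, a channel $\rho\mapsto\lambda U\rho U^\dagger+(1-\lambda)\mathbb 1/N$ with $\lambda>0$ lies in the closure of the reachable set. We do not claim (c) in this setting.

## Conclusions

For finite-dimensional unital systems with unbounded controls, WH-controllability can fail in only two ways: through the rank condition, or through an overdamped splitting. When it holds, the normalised system semigroup is one of four explicit groups.

For controllable closed systems with refocusable drift, the ratio of drift to relaxation has a single critical value, as expected in [1]. In general it need not have one, already for three levels. In Ising networks of identically relaxing spins, the critical coupling is bounded on both sides independently of the number of spins, and it vanishes precisely when $T_2\le T_1/2$.

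The general criterion still quantifies over controls and is not by itself a decision procedure. The exact threshold within the window (5) for $n\ge3$ remains open, as does the growth of the shortest pulse sequences with $n$.
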